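# Consistency in risk-averse multistage stochastic programming: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under an inconsistent multi-period risk measure, the optimal plan of today may be abandoned tomorrow. A classical remedy keeps the risk measure and asks for a *credible* policy, one that the decision maker never wishes to revise given how later decisions will be made. We determine the complexity of this remedy for linear programs on explicitly given scenario trees. We consider all measures that are convex, monotone, translation-equivariant, unaffected by final stages of zero cost, continuous with respect to rare events, and applied in the same way at every node. If such a measure is consistent, one convex program yields a credible first-stage decision. Otherwise the problem is PSPACE-hard, even with a fixed positive tolerance that depends only on the measure. For measures that can be evaluated in polynomial time, the approximate problem is therefore either polynomial or PSPACE-complete. Given any convex law-invariant one-period risk measure that is finite on some $L^q$, $q<\infty$, and is not the expectation, the hard case includes the risk of the total cost, the sum of stagewise risks, and the expected conditional risk measure. In particular, the last of these is inconsistent when decisions can affect the cost of their own stage, which corrects an earlier claim.

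**Keywords:** Stochastic programming; risk aversion; multistage; consistency; computational complexity

## 1 Introduction

A risk-neutral multistage linear program on a scenario tree has two convenient properties. It is a single linear program, and its solution can be carried out, since solving again at a later node gives no reason to change course. Risk aversion separates the two properties. With the Conditional Value-at-Risk (CVaR) of the total cost, for instance, the model is still a linear program, but its solution may prescribe decisions that will be rejected when their time comes.

Homem-de-Mello and Pagnoncelli (2016) formalize the second property as *inherited optimality*, and call a risk measure *consistent* if that property holds in every instance. They compare several ways of measuring risk, in search of one that is meaningful, consistent and computationally convenient. The choice is narrow. Consistency is closely tied to a nested form (Ruszczyński, 2010; Shapiro and Ugurlu, 2016; Gérard et al., 2020; Beiglböck et al., 2026), which is often hard to interpret. Among law-invariant measures of the total cost, essentially only the entropic ones are consistent (Kupper and Schachermayer, 2009). One may ignore the issue and solve again at each stage, but then every decision rests on a plan that need not be followed (Rudloff et al., 2014).

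There is another option, which goes back to Strotz (1955); see also Goldman (1980). The modeler keeps the preferred risk measure, and each decision is optimized in correct anticipation of the later ones. The resulting policies are known as consistent plans, or as sophisticated, equilibrium or subgame-perfect policies. We call them *credible*. They are widely used in portfolio and pension models (Basak and Chabakauri, 2010; Björk and Murgoci, 2014; Forsyth, 2020). If they could be computed efficiently for some inconsistent measure, even approximately, that measure would escape the dilemma above.

The closest earlier work is that of Eckstein et al. (2016). They propose this approach for stochastic programming in the form of a multilevel model. They show that solving the model exactly is NP-hard with three stages, for CVaR and for the mean-semideviation. Multilevel linear programs with freely chosen objectives are hard for the levels of the polynomial hierarchy (Jeroslow, 1985; Sugishita and Carvalho, 2026). In our setting the objectives cannot be chosen freely, because they all come from one fixed risk measure, which may be nonsmooth and only slightly inconsistent. The known hardness of risk-neutral problems (Dyer and Stougie, 2006; Hanasusanto et al., 2016) has a different source, namely exponentially many scenarios.

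We prove that, under the assumptions of Section 2, *every* inconsistent measure makes credible planning PSPACE-hard. The number of scenarios is linear in the horizon. The result holds for every tie-breaking rule, and even if gains below a fixed tolerance are ignored at all nodes. In addition, one may require either that all data come from a fixed finite set or that each node have at most ten variables. For measures that can be evaluated in polynomial time we prove a matching upper bound. Within that class, unless P = PSPACE, consistency in the sense of Homem-de-Mello and Pagnoncelli is necessary and sufficient for tractable credible planning.

The proof starts from the familiar observation that an inconsistent decision maker will pay to restrict his or her later choices (Strotz, 1955; Laibson, 1997). We turn this into a logical gate that inverts and amplifies a signal. One failure of inherited optimality is enough to build the gate, and arbitrarily many gates can be connected without accumulating errors.

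Section 2 gives the definitions, and Section 3 illustrates the mechanism on a small example. Section 4 treats consistent measures and the problem of checking inherited optimality. Section 5 contains the main theorem. Section 6 applies it to the usual ways of measuring risk and to the approximation of scenario trees, and Section 7 concludes.

## 2 Consistency and credible policies

A *scenario tree* is a finite rooted tree with positive rational transition probabilities. Its root is at stage 1. A *cost vector* $z$ assigns a number $z_v$ to each node $v$. We write $Z_t$ for the random cost at stage $t$, with $Z_t=0$ on scenarios that end earlier, and $e_v$ for the unit vector of node $v$.

A *multi-period risk measure* $\mathbb F$ assigns a real number $\mathbb F(z)$ to every tree and cost vector, regardless of how the nodes are labeled. The *conditional risk* $\mathbb F_v(z)$ is obtained by applying the same $\mathbb F$ to the subtree rooted at $v$, with its conditional probabilities. We use the following assumptions.

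**(A1)** On each tree, $\mathbb F$ is convex and nondecreasing, and $\mathbb F(0)=0$.

**(A2)** There are constants $d_t\in(0,1]$, with $d_1=1$, such that adding $c$ to all nodes of stage $t$ adds $d_tc$ to $\mathbb F$, provided that every scenario reaches stage $t$.

**(A3)** Attaching descendants of zero cost to a leaf does not change $\mathbb F$.

**(A4)** For every $M\ge1$, with the supremum taken over all trees,
$$\lim_{p\downarrow0}\ \sup\big\{\mathbb F(z):\ 0\le Z_t\le M^t\ \text{ and }\ P(Z_t\ne0)\le p^t\ \text{ for all }t\big\}=0 .$$

We assume (A1)–(A3) throughout and say when (A4) is needed. On a tree with $T$ stages, (A1)–(A3) imply
$$|\mathbb F(z)-\mathbb F(z')|\le T\|z-z'\|_\infty. \tag{2.1}$$

The main examples are built from a law-invariant convex one-period risk measure $\rho$. Let $\mathcal F_t$ be the information at stage $t$. The *nested*, *total-cost*, *stagewise* and *expected conditional* risk measures are, respectively,
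$$Z_1+\rho\big(Z_2+\rho(Z_3+\cdots\mid\mathcal F_2)\big),\qquad \rho\Big(\sum_tZ_t\Big),\qquad \sum_t\rho(Z_t),\qquad Z_1+\sum_{t\ge2}\mathbb E\big[\rho(Z_t\mid\mathcal F_{t-1})\big]. \tag{2.2}$$
All four satisfy (A1)–(A3) with $d_t=1$. We abbreviate the last as ECRM; for CVaR it is due to Pflug and Ruszczyński (2005).

A *linear instance* consists of an explicitly listed tree and the following rational data at each node $v$:

- a vector $x_v$ of continuous variables in $[0,1]$;
- a cost $z_v$ that is affine in $x_v$;
- linear constraints on $x_v$ and the variables of its parent.

Since variables can be copied down the tree, we freely let costs and constraints refer to any ancestor. A *history* $h$ at $v$ is a feasible sequence of decisions at the ancestors of $v$. We assume relatively complete recourse, so the set $\mathcal X_v(h)$ of feasible decisions is nonempty for every history. Given $h$, the subproblem at $v$ is
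$$\min\big\{\mathbb F_v(z):\ \text{feasible decisions on the subtree of }v\big\}. \tag{$\mathcal P_v$}$$
At the root we denote it by $(\mathcal P)$. For the measures (2.2), these are the subproblems of Homem-de-Mello and Pagnoncelli (2016), up to the constant contributed by past costs. The next definition is theirs.

**Definition 2.1.** An instance has the *inherited optimality property* (IOP) if for every node $v$ there is an optimal solution of $(\mathcal P)$ whose restriction to the subtree of $v$ solves $(\mathcal P_v)$, for the history that this solution generates. The measure $\mathbb F$ is *consistent* if every linear instance has the IOP.

A *policy* selects an element of $\mathcal X_v(h)$ for every node $v$ and history $h$. Following it from $(v,h)$ produces a cost vector on the subtree of $v$, which we call the *outcome*.

**Definition 2.2.** A policy is *$\varepsilon$-credible* if, for every node $v$ and history $h$, choosing another element of $\mathcal X_v(h)$ and following the policy afterwards lowers $\mathbb F_v$ by at most $\varepsilon$. It is *credible* if this holds with $\varepsilon=0$.

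We study the following problem.

> $\mathrm{Plan}(\mathbb F,\varepsilon)$: given a linear instance, find the first-stage decision of some $\varepsilon$-credible policy.

Only the decision to be implemented now is requested, so the difficulty cannot come from the size of a policy. We say that $\mathbb F$ is *efficiently computable* if, for rational $z$, the value $\mathbb F(z)$ can be approximated within $2^{-k}$ in time polynomial in $k$ and the size of the data. Our lower bounds do not require this property.

## 3 A three-stage example

Consider the ECRM with $\rho=\mathrm{CVaR}_{1/2}$. The root has two equally likely children, and each of them has one child. The first branch has cost 10 at stage 2 and cost 0 at stage 3. On the second branch, at a node $n$ of stage 2, one may postpone a fraction $s\in[0,1]$ of a task. This gives cost $2-2s$ at stage 2 and cost $s$ at stage 3. Then
$$\mathbb F=10+\tfrac12s,\qquad \mathbb F_n=2-s .$$
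The unique solution of $(\mathcal P)$ has $s=0$, whereas the unique solution of $(\mathcal P_n)$ has $s=1$. Thus the IOP fails.

**Remark 1:** This contradicts Theorem 5.1 of Homem-de-Mello and Pagnoncelli (2016), which asserts that ECRMs are consistent. The interchange of minimization and risk evaluation in their display (5.6) is not valid, because the root weighs the cost at $n$ differently from the costs below $n$. Their conclusion does hold for instances in which decisions affect only the costs of strictly later stages. Indeed, if $c$ is the random child of $v$, then $\mathbb F_v-z_v=\rho(z_c)+\mathbb E[\mathbb F_c-z_c]$, and in such instances $z_c$ is fixed before $c$ decides.

Suppose now that at most $g\in[0,1]$ can be postponed. Suppose also that the root may buy $b\in[0,g]$ units of commitment at unit price $1/4$, which imposes $s\le g-b$. Node $n$ will choose $s=g-b$. The root anticipates this and minimizes $10+b/4+(g-b)/2$, so it buys $b=g$. Nothing is postponed, and the risk is $10+g/4$.

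The two nodes together therefore act as an adversary who makes a payment as *large* as the constraints allow. For earlier decisions $w$ with entries in $[0,1]$, define
$$\Delta(w):=\sum_j\min\{w_j,1-w_j\}.$$
This function is concave, and a constraint of the form $b\le\Delta(w)$ is linear after adding one auxiliary variable for each $j$. With $g=\min\{1,\Delta(w)\}$, the adversary penalizes fractional values of $w$. Penalties of this kind are standard in multilevel programming (Jeroslow, 1985).

## 4 Consistent risk measures

We first show that every inconsistent measure contains a version of the preceding example.

A *reversal* consists of a tree with root $m$, a node $n\ne m$, and cost vectors $z,z'$ that agree outside the subtree of $n$, such that
$$\mathbb F_n(z')\le\mathbb F_n(z)\quad\text{and}\quad\mathbb F_m(z')>\mathbb F_m(z).$$

A *conflict* consists of a tree $\mathcal T_0$ with root $m$ and all leaves at one stage $\tau\ge 2$, a node $n\ne m$, rational vectors $a$ and $D$, and a rational $\kappa\in(0,1]$, with the following properties:

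- all entries of $a$ are at least 1;
- $D$ is supported on the subtree of $n$, and $\|D\|_\infty\le1$;
- on $[-1,1]$, all slopes of $\lambda\mapsto\mathbb F_m(a+\lambda D)$ are at least $\kappa$, and all slopes of $\lambda\mapsto\mathbb F_n(a+\lambda D)$ are at most $-\kappa$.

The equivalence of (i) and (ii) below is a form of the known link between consistency and monotone recursion. Statement (iii) is what we need later.

**Proposition 4.1.** *The following are equivalent: (i) $\mathbb F$ is consistent; (ii) $\mathbb F$ has no reversal; (iii) $\mathbb F$ has no conflict.*

Proof: (ii)⇒(i). Consider a policy that selects, at each $(v,h)$, the first decision of an optimal solution of $(\mathcal P_v)$. We show by backward induction that its outcome is optimal for $(\mathcal P_v)$. Start with the optimal solution just mentioned. For one child $c$ at a time, replace its part on the subtree of $c$ by what the policy prescribes. By induction this does not increase $\mathbb F_c$, and so by (ii) it does not increase $\mathbb F_v$. This proves the claim, and the solution generated from the root establishes the IOP.

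(i)⇒(iii). Given a conflict, let $n$ choose $s\in[0,1]$ and let the cost vector be $a+sD$. Then $(\mathcal P)$ requires $s=0$ and $(\mathcal P_n)$ requires $s=1$.

(iii)⇒(ii). Suppose there is a reversal. By (A3) we may assume that all leaves are at the same stage. After lowering $z'_n$ slightly, both inequalities in the definition are strict. Let
$$z(\lambda)=z+\lambda(z'-z)+c(\lambda)e_n,\qquad 0\le\lambda\le1,$$
where, using (A2), we choose $c(\lambda)$ so that $\mathbb F_n(z(\lambda))=(1-\lambda)\mathbb F_n(z)+\lambda\mathbb F_n(z')$. The function $c$ is Lipschitz and vanishes at 0 and 1. Hence $\mathbb F_m(z(\lambda))$ is Lipschitz and is larger at 1 than at 0. It therefore has a positive derivative at some $\lambda^*\in(0,1)$ where $c$ is differentiable.

Let $a=z(\lambda^*)$, and let $D$ be a small positive multiple of the derivative of $z(\cdot)$ at $\lambda^*$. By (2.1),
$$\mathbb F_m(a-D)<\mathbb F_m(a),\qquad \mathbb F_n(a+D)<\mathbb F_n(a).$$
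These inequalities survive rational approximation of $a$ and $D$, and by (A2) they survive adding a constant to all entries of $a$. For small rational $\lambda>0$ we still have $\mathbb F_m(a-D)<\mathbb F_m(a-\lambda D)$ and $\mathbb F_n(a+D)<\mathbb F_n(a+\lambda D)$. By convexity, the slopes on $[-\lambda,\lambda]$ have the required signs and are bounded away from zero. Replacing $D$ by $\lambda D$ gives a conflict. □

The argument for (ii)⇒(i) applies to any instance in which the minima are attained, so restricting Definition 2.1 to linear instances loses nothing. The same argument gives the easy half of the dichotomy, which is essentially an observation of Eckstein et al. (2016).

**Corollary 4.2.** *Let $\mathbb F$ be consistent. Then every credible policy solves $(\mathcal P)$, and the first-stage decision of any $\varepsilon$-optimal solution of $(\mathcal P)$ solves $\mathrm{Plan}(\mathbb F,\varepsilon)$. If $\mathbb F$ is efficiently computable and $\varepsilon>0$, such a decision can be found in polynomial time.*

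Proof: The induction above applies to any credible policy. At $(v,h)$ one could deviate to the first decision of an optimal solution and obtain an optimal outcome, so the outcome of the policy is itself optimal. For the second statement, take the given first-stage decision and continue with the policy constructed above. The last statement follows because $(\mathcal P)$ minimizes a Lipschitz convex function over a rational polytope (Grötschel et al., 1988). □

An inconsistent measure may still have the IOP in a particular instance. Checking this is hard.

**Theorem 4.3.** *If $\mathbb F$ is inconsistent, then deciding whether a linear instance has the IOP is NP-hard, even on one fixed tree.*

Proof: Take a conflict and a 3-CNF formula with three distinct variables in each clause. For a literal $\ell$, write $\ell(w)$ for $w_j$ or $1-w_j$, as appropriate. The root chooses $w$ subject to $\sum_{\ell\in C}\ell(w)\ge1$ for each clause $C$; the vector with all entries $1/2$ is feasible. Node $n$ chooses $0\le s\le\min\{1,\Delta(w)\}$, and the cost vector is $a+sD$.

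The optimal solutions of $(\mathcal P)$ are the feasible solutions with $s=0$. A satisfying assignment $w$ forces $s=0$, and is therefore inherited optimally at every node. If the formula is unsatisfiable, every feasible $w$ has $\Delta(w)>0$, and $s=0$ never solves $(\mathcal P_n)$. □

## 5 Inconsistent risk measures

**Theorem 5.1.** *Let $\mathbb F$ satisfy (A1)–(A4) and be inconsistent. There exist $\varepsilon_0>0$ and a finite set $Q$ of rationals, depending only on $\mathbb F$, such that $\mathrm{Plan}(\mathbb F,\varepsilon)$ is PSPACE-hard for every $\varepsilon\in(0,\varepsilon_0]$. This holds for instances with $T$ stages, $O(T)$ scenarios, and all cost coefficients and transition probabilities in $Q$, under either one of the following additional restrictions:*

*(a) all constraint coefficients belong to $Q$;*

*(b) every node has at most ten variables.*

*Moreover, under (a), for each odd $K$ there is one fixed tree on which the problem is $\Sigma_K^p$-hard.*

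Fix a conflict $(\mathcal T_0,n,a,D,\kappa)$. We prepare the construction in Sections 5.1–5.3 and prove the theorem in Section 5.4.

### 5.1 Inspectors

An *inspector* is a copy of $\mathcal T_0$ with nothing attached below it, used as follows. The history determines numbers $c\in\mathbb R$ and $g\in[0,1]$; we call $g$ the *cap*. The copy of $m$ chooses $b\in[0,g]$, and the copy of $n$ chooses $s\in[0,g-b]$. The cost vector is
$$a+sD+(c+\beta b)\mathbf 1,\qquad\text{where }\beta:=\kappa/(2\tau).$$

**Lemma 5.2.** *Under an $\varepsilon$-credible policy, after any history at the root of an inspector, we have $s\le3\varepsilon/\kappa$ and $g-b\le4\varepsilon/\kappa$.*

Proof: By (A2), adding a multiple of $\mathbf 1$ only shifts each conditional risk by a constant. Since $n$ could raise $s$ to $g-b$, we have $\kappa(g-b-s)\le\varepsilon$. Since $m$ could choose $b=g$, which forces $s=0$, we have $\kappa s\le\tau\beta(g-b)+\varepsilon$. Together these give $\kappa s\le\kappa s/2+3\varepsilon/2$, and both bounds follow. □

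Thus, up to an error of order $\varepsilon$, an inspector charges $\beta g$ at each of its nodes.

### 5.2 A chain of conflicts

We shall connect many copies of the conflict through branches of small probability. The next lemma is the only place where (A4) is used.

**Lemma 5.3.** *Fix a tree $S$ and numbers $M\ge1$ and $\eta>0$. There is $p>0$ with the following property. Let $z$ be a cost vector on $S$ with $\|z\|_\infty\le M$. Let $z'$ be a cost vector on any tree obtained by attaching descendants to leaves of $S$, with $|Z'_t|\le M^t$ and $P(Z'_t\ne0)\le p^t$ for all $t$. Then $|\mathbb F(z+z')-\mathbb F(z)|\le\eta$.*

Proof: For $\lambda\in(0,1)$, (A1) gives
$$\mathbb F(z+z')\le(1-\lambda)\,\mathbb F\big(z/(1-\lambda)\big)+\lambda\,\mathbb F\big(|z'|/\lambda\big).$$
By (A3) and (2.1) on $S$, the first term is within $\eta/2$ of $\mathbb F(z)$ for small $\lambda$, uniformly in $z$. By (A4) with $M/\lambda$ in place of $M$, the second term is at most $\eta/2$ for small $p$. For the lower bound, apply this to $-z'$ and use $\mathbb F(z+z')\ge2\mathbb F(z)-\mathbb F(z-z')$. □

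A *block* is built in two steps from a copy of $\mathcal T_0$, called its *core*. The integers $N_1,N_2\ge2$ and the two distinguished nodes are chosen in Lemma 5.4.

1. Give each leaf of the core $N_1$ equally likely children. One of the new nodes below $n$ becomes the root of an inspector $I$.
2. Give each of the other new nodes $N_2$ equally likely children. One of these children, again below $n$, is the *exit*.

A *chain* is a finite sequence of identical blocks in which the exit of each block is the root of the next. Cost vectors on a chain are always zero outside the cores and inspectors. If $z^0,z^1,\dots$ are the restrictions of $z$ to the successive blocks, we put
$$\|z\|:=\max_j\,2^{-j}\|z^j\|_\infty .$$

Let $A$ be the vector equal to $a$ on every core and every inspector. The symbols $m,n,D,I$ refer to the first block, with $m,n,D$ in its core. Let $\mathbf 1_I$ be the indicator of $I$. Let $\mathbf 1_0$ be the indicator of the first core and inspector, and $\mathbf 1_+$ that of all later cores and inspectors. Finally, put $R:=\|a\|_\infty+4$.

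**Lemma 5.4.** *The block and constants $L,\omega,r>0$ can be chosen so that the following hold in every chain with at least two blocks.*

*(i) $\mathbb F_m$ and $\mathbb F_n$ are $L$-Lipschitz on $\{\|z\|\le R\}$.*

*(ii) $\mathbb F_m(A+\lambda D)\ge\mathbb F_m(A)+\kappa\lambda/2$ for $\lambda\ge0$, and $\mathbb F_n(A+D)\le\mathbb F_n(A)-\kappa/2$.*

*(iii) If $\|z-A\|\le r$ and $\lambda\ge0$, then both $\mathbb F_n(z+\lambda\mathbf 1_I)$ and $\mathbb F_n(z+\lambda\mathbf 1_+)$ are at least $\mathbb F_n(z)+\omega\lambda$.*

Proof: Write $A=a+a_I+A_+$, where the three terms are supported on the first core, the first inspector and the later blocks. Let $d_*=\min_{t\le\tau+2}d_t$ and $\eta=\min\{\kappa,d_*\}/8$.

*The inspector.* From $m$ or from $n$, it is reached with probability at most $1/N_1$, and its nodes lie within $2\tau$ stages. By Lemma 5.3 we can choose $N_1$ so that, wherever $I$ is placed, adding $a_I$ or $a_I+\mathbf 1_I$ to any of $a$, $a+D$, $a-D$ changes $\mathbb F_m$ and $\mathbb F_n$ by at most $\eta$.

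Before attaching $I$, take a subgradient of $\mathbb F_n$ at $a$, extended by zero to stage $\tau+1$. By (A2), its entries at that stage sum to at least $d_*$. Place $I$ at a node with a positive entry $\zeta_1$. Since the entries of $a$ are at least 1, (A1) and (A3) give
$$\mathbb F_n(a+a_I)\ge\mathbb F_n(a)+\zeta_1. \tag{5.1}$$

*The exit.* From $m$ or from $n$, block $j\ge1$ is reached with probability at most $N_2^{-j}$, and its nodes lie at stages $t$ with $j\le t\le4\tau j$. So if $\|z\|\le2R$, the part $z'$ of $z$ on the later blocks satisfies
$$|Z'_t|\le(4R)^t,\qquad P(Z'_t\ne0)\le N_2^{-t/(4\tau)}.$$
Apply Lemma 5.3 to the tree obtained in step 1 and to its subtree at $n$. We can then choose $N_2$ so that deleting $z'$ changes $\mathbb F_m$ and $\mathbb F_n$ by at most $\eta':=\min\{\kappa/8,\zeta_1/4\}$, whatever the exit and the length of the chain.

Take a subgradient of $\mathbb F_n$ at $a+a_I$ on the tree obtained in step 2. Its entries are nonnegative. Every scenario reaches stage $\tau+2$, so the entries at that stage sum to at least $d_*$. The entries on $I$ sum to at most
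$$\mathbb F_n(a+a_I+\mathbf 1_I)-\mathbb F_n(a+a_I)\le2\eta<d_* .$$
Hence some child created in step 2 has a positive entry $\zeta_2$. Make it the exit. As in (5.1),
$$\mathbb F_n(A)\ge\mathbb F_n(A-A_+)+\zeta_2. \tag{5.2}$$

*Verification.* By the choice of $N_2$ and (2.1), $\mathbb F_m$ and $\mathbb F_n$ are bounded on $\{\|z\|\le2R\}$, uniformly in the length of the chain. Since they are convex, (i) follows.

Both $\mathbb F_m(A)-\mathbb F_m(A-D)$ and $\mathbb F_n(A)-\mathbb F_n(A+D)$ are at least $\kappa-2\eta-2\eta'\ge\kappa/2$. With convexity, this gives (ii).

By (5.1), $\mathbb F_n(A)-\mathbb F_n(A-a_I)\ge\zeta_1/2$. Together with (5.2) and (i), this gives $r,\zeta>0$ such that
$$\mathbb F_n(z)-\mathbb F_n(z-B)\ge\zeta\qquad\text{for }\|z-A\|\le r\text{ and }B\in\{a_I,A_+\}.$$
By convexity, $\mathbb F_n(z+\lambda B)\ge\mathbb F_n(z)+\zeta\lambda$ for $\lambda\ge0$. Since $a_I\le R\mathbf 1_I$ and $A_+\le R\mathbf 1_+$, statement (iii) holds with $\omega=\zeta/R$. □

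### 5.3 Amplification

Node $n$ gives only a small weight to the later blocks. To make it respond to them, we charge a fee at $n$ that almost cancels its gain from the direction $D$. The loss to $m$ remains large. Fix positive rationals
$$\gamma\le\min\{1,\ \kappa/(4L)\},\qquad \sigma\le\min\{\kappa/4,\ \omega\gamma/8\}.$$

**Lemma 5.5.** *There is a rational $\mu\ge0$ such that $D':=D+\mu e_n$ has the following property. For every sufficiently small $\delta>0$ there is $k_0\ge1$ such that, in every chain with more than $k_0$ blocks,*
$$\mathbb F_n(A+\lambda D')\ge\mathbb F_n(A)-3\sigma\delta\qquad\text{for }0\le\lambda\le\delta, \tag{5.3}$$
$$\mathbb F_n(z+\delta D')\le\mathbb F_n(z)-\sigma\delta/2\qquad\text{for }\|z-A\|\le\delta. \tag{5.4}$$

Proof: For $\lambda\in[0,1]$, let $G_k(\lambda)=\mathbb F_n(A+\lambda D)$ in the chain with $k\ge2$ blocks. These functions are convex, $L$-Lipschitz and uniformly bounded. They are nondecreasing in $k$, by (A1), (A3) and $A\ge0$. Hence they converge uniformly to a convex function $G$.

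By Lemma 5.4, the right derivative $\theta$ of $G$ at 0 lies in $[-L,-\kappa/2]$. Choose a rational $\mu$ with $-2\sigma<\theta+\mu<-\sigma$. Then $\mu\ge0$. Choose $\lambda_0\in(0,1]$ such that
$$G(\lambda_0)-G(0)+\mu\lambda_0\le-\sigma\lambda_0 .$$
Let $\delta$ satisfy $(2L+\sigma)\delta\le\sigma\lambda_0/2$, so that $\delta\le\lambda_0$. Take $k_0$ such that $|G_k-G|\le\sigma\delta/2$ for $k>k_0$.

By (A2), $\mathbb F_n(z+\lambda D')=\mathbb F_n(z+\lambda D)+\mu\lambda$. Thus (5.3) follows from $G(\lambda)\ge G(0)+\theta\lambda$. If $\|z-A\|\le\delta$, then
$$\mathbb F_n(z+\lambda_0D')-\mathbb F_n(z)\le2L\delta+\sigma\delta-\sigma\lambda_0\le-\sigma\lambda_0/2,$$
and (5.4) follows by convexity. □

### 5.4 Proof of Theorem 5.1

We reduce from deciding the truth of
$$\exists y_1\,\forall y_2\cdots\exists y_K\ \varphi(y_1,\dots,y_K), \tag{5.5}$$
where $K$ is odd, the $y_i$ are binary vectors and $\varphi$ is in 3-CNF. This problem is PSPACE-complete, and it is $\Sigma_K^p$-complete for fixed $K$ (Stockmeyer, 1976).

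For case (b) we first rewrite $\varphi$ as one equation. Append two existentially quantified slack bits for each clause, and require that the three literals and the two slack bits sum to 3. Multiply the $j$th of these equations by $10^j$ and add them. Each residual lies in $[-3,2]$, so the resulting integer equation $c^\top y=c_0$ holds exactly when all of them do. After inserting dummy variables, we have a sentence (5.5) in which each $y_i$ is one bit and $\varphi$ is this equation. Put $H=\|c\|_1+|c_0|+1$ in case (b), and $H=1$ in case (a).

We view (5.5) as a game whose $i$th move is $y_i$. Every move is *legal* when $i<K$. The $K$th move is legal if it makes $\varphi$ true, and there are no further moves. A position is *winning* if some legal move leads to a position that is not winning. Since $K$ is odd, the initial position is winning if and only if (5.5) is true.

**The instance.** Choose a small rational $\delta>0$, then $k_0$ from Lemma 5.5, and finally $\varepsilon_0>0$ small relative to $\delta$. Below, $O(x)$ denotes a number or vector of norm at most $Cx$. The constant $C$ depends only on quantities fixed before $\delta$, and not on the sentence or the block.

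Take a chain of $K+k_0$ blocks, now numbered from 1. In the core of block $i$, node $m$ chooses $\pi_i\in[0,1]$, and node $n$ chooses $u_i\in[0,1]$ and a vector $y_i$ with entries in $[0,1]$. For $i>K$ there is no $y_i$, and we require $u_i=0$. With $\pi_0=0$ and $u_0=1$, the constraints are
$$|\pi_i-\pi_{i-1}|\le2u_{i-1},\qquad u_i\le2u_{i-1},\qquad u_i\le2(1-\pi_i). \tag{5.6}$$
The core has cost vector
$$a+\delta u_iD'+\delta\gamma\pi_i\mathbf 1 .$$
The inspector has shift $\delta\gamma\pi_i$, in the role of $c$ in Section 5.1, and cap
$$g_i=\min\{1,\ 2u_{i-1},\ H\Delta(u_i,y_i)\}.$$
Informally, $u_i=1$ activates the next block, and $\pi_i$ is a payment by which $m$ can forbid this.

At node $n$ of block $K$ we add a *test*, where $y=(y_1,\dots,y_K)$:
$$\text{(a)}\quad u_K\le2\sum_{\ell\in C}\ell(y)\ \text{ for every clause }C;\qquad\qquad \text{(b)}\quad |c^\top y-c_0|\le\tfrac14+H(1-u_K).$$
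The test always allows $u_K=0$. Suppose that every entry of $y$ is within $1/(10H)$ of the corresponding entry of a binary vector $\bar y$. Direct substitution shows that
$$\begin{aligned}&\text{if }\varphi(\bar y)\text{ is true, the test allows }u_K=1;\\ &\text{if }\varphi(\bar y)\text{ is false, the test excludes }u_K\ge1-1/(10H).\end{aligned} \tag{5.7}$$

The instance has relatively complete recourse: one can always take $\pi_i=\pi_{i-1}$, $u_i=0$, $y_i=0$, and zero in the inspectors. It is built in polynomial time, and its tree depends only on $K$. Its costs and probabilities come from a fixed finite set, and in case (a) so do its constraint coefficients.

In case (b), a node needs to carry only $\pi_i,u_{i-1},u_i,y_i$ and the partial sum of $c^\top y$, rescaled to $[0,1]$. Inside an inspector it may also need $b$, $s$ and two auxiliary variables. This is fewer than ten.

Fix an $\varepsilon$-credible policy with $\varepsilon\le\varepsilon_0$. When discussing block $i$ we apply the notation of Section 5.2 to the chain that starts there, and we drop the index $i$. Put
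$$z^\pi:=A+\delta\gamma\pi(\mathbf 1_0+\mathbf 1_+).$$
By (A1), (A2) and Lemma 5.4(i),
$$\delta\gamma\pi\le\mathbb F_m(z^\pi)-\mathbb F_m(A)\le L\delta\gamma\pi. \tag{5.8}$$
For small $\delta$ and $\varepsilon_0$, all vectors below have norm at most $R$, and $z^\pi$ and $A+\delta uD'$ are within $r$ of $A$.

**Step 1: node $n$ makes an almost binary choice.** Let $i\le K$. Consider any history with $u_{i-1}\ge1/2$ and any $\pi\in[0,1]$; every such $\pi$ is feasible. Let $(u,y)$ be the response of $n$, let $g$ be the resulting cap, and let $z$ be the resulting cost vector on the chain.

By (5.6), for $j\ge1$,
$$u_{i+j}\le2^ju,\qquad g_{i+j}\le2^ju,\qquad|\pi_{i+j}-\pi|\le2^{j+1}u .$$
The variables $b$ and $s$ of each inspector are bounded by its cap. This gives the first relation below. Applying Lemma 5.2 to all inspectors, and dropping the nonnegative charges of the later ones, gives the second:
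$$z=z^\pi+O(u+g),\qquad z\ge z^\pi+\beta g\mathbf 1_I+O(\delta u+\varepsilon). \tag{5.9}$$

Node $n$ could choose $(u,y)=(0,0)$, which produces exactly $z^\pi$. Hence $\mathbb F_n(z)\le\mathbb F_n(z^\pi)+\varepsilon$. On the other hand, (5.9) and Lemma 5.4 give
$$\mathbb F_n(z)\ge\mathbb F_n(z^\pi)+\omega\beta g-O(\delta u+\varepsilon).$$
Therefore $g\le C_0(\delta u+\varepsilon)$ for a constant $C_0$. We require $C_0\delta\le1/20$ and $C_0\varepsilon_0\le1/20$. Then $g\le1/10$, and since $2u_{i-1}\ge1$, we have $g=H\Delta(u,y)$. One of two cases occurs.

- Node $n$ *stops*, meaning that $u\le1/10$. Then $u\le g$, so $g\le2C_0\varepsilon$. By (5.9), there is a constant $C_1$ such that
$$\|z-z^\pi\|\le C_1\varepsilon. \tag{5.10}$$
- Node $n$ *continues*, meaning that $u\ge1-1/(10H)$ and $\Delta(y)\le1/(10H)$.

This step uses no induction, which is why errors will not accumulate. Put $C_2:=2LC_1+1$.

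**Step 2: the inductive claim.** Call a history at the root of block $i\le K+1$ *clean* if $u_{i-1}\ge1/2$ and $\Delta(y_j)\le1/(10H)$ for all $j<i$. Rounding $y_1,\dots,y_{i-1}$ gives a position of the game. We claim that, after every clean history, the decision $\pi$ and the outcome $z$ satisfy (5.10), and that
$$\pi>\tfrac12\ \text{ if the position is winning},\qquad \delta\gamma\pi\le C_2\varepsilon\ \text{ otherwise}. \tag{5.11}$$

We argue by backward induction. For $i=K+1$ the position is not winning, and every choice of $\pi$ produces exactly $z^\pi$. Comparing with $\pi=0$ and using (5.8) gives $\delta\gamma\pi\le\varepsilon$.

Now let $i\le K$, fix a clean history, and assume the claim for block $i+1$. After any $\pi$, and any feasible $(u,y)$ of the continuing kind, the history at block $i+1$ is clean. By (5.7), the rounded move is legal. Let $\pi'$ be the decision at the root of block $i+1$. By induction and Lemma 5.2, the resulting cost vector is
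$$z=A+\delta uD'+\delta\gamma\pi\mathbf 1_0+\beta g\mathbf 1_I+\delta\gamma\pi'\mathbf 1_++O(\varepsilon). \tag{5.12}$$

**Step 3: after the decision that $m$ actually takes, $n$ stops.** Suppose that $n$ continues. Since $D'\ge D$ and $u\ge0.9$, relation (5.12) and Lemma 5.4 give
$$\mathbb F_m(z)\ge\mathbb F_m(A)+0.45\,\kappa\delta-O(\varepsilon).$$
Node $m$ could choose $\pi=1$ instead, which forces $u=0$. By (5.8) and (5.10), its risk would then be at most $\mathbb F_m(A)+\kappa\delta/4+O(\varepsilon)$. For small $\varepsilon_0$ this contradicts $\varepsilon$-credibility. So $n$ stops, and the outcome satisfies (5.10).

**Step 4: positions that are not winning.** Consider the choice $\pi=0$, and suppose that $n$ continues. The next position is then winning, so $\pi'>1/2$. By (5.12), Lemma 5.4(iii) and (5.3),
$$\mathbb F_n(z)\ge\mathbb F_n(A+\delta uD')+\tfrac12\omega\gamma\delta-O(\varepsilon)\ge\mathbb F_n(A)+\sigma\delta-O(\varepsilon).$$
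This is impossible for small $\varepsilon_0$, because $n$ can obtain $\mathbb F_n(A)$ by choosing $(u,y)=(0,0)$.

Thus $n$ stops after $\pi=0$, and that choice gives $m$ a risk of at most $\mathbb F_m(A)+LC_1\varepsilon$. By Step 3 and (5.8), the decision actually taken gives a risk of at least $\mathbb F_m(A)+\delta\gamma\pi-LC_1\varepsilon$. It follows that $\delta\gamma\pi\le C_2\varepsilon$.

**Step 5: winning positions.** Let $\bar y$ be a legal move to a position that is not winning. Suppose that $m$ takes $\pi\le1/2$. Then $(u,y)=(1,\bar y)$ is feasible, by (5.6) and (5.7). This choice has $g=0$ and leads to $\delta\gamma\pi'\le C_2\varepsilon$. By (5.12), its cost vector is at most $z^\pi+\delta D'+O(\varepsilon)$. By (5.4), its risk at $n$ is at most
$$\mathbb F_n(z^\pi)-\sigma\delta/2+O(\varepsilon).$$
But $n$ stops, by Step 3, and so has a risk of at least $\mathbb F_n(z^\pi)-LC_1\varepsilon$. For small $\varepsilon_0$ this is again a contradiction. Hence $\pi>1/2$, which completes the induction.

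We have imposed finitely many conditions on $\delta$ and $\varepsilon_0$, none of which depends on the sentence. Require also that $C_2\varepsilon_0\le\delta\gamma/4$. The empty history at block 1 is clean. By (5.11), every $\varepsilon$-credible policy has $\pi_1>1/2$ if (5.5) is true, and $\pi_1\le1/4$ if it is false. □

### 5.5 A matching upper bound

**Proposition 5.6.** *For every $\varepsilon>0$, each linear instance has an $\varepsilon$-credible policy. If $\mathbb F$ is efficiently computable, then $\mathrm{Plan}(\mathbb F,\varepsilon)$ can be solved in polynomial space.*

Proof: Represent the decision at $v$ by a *label* $\alpha_v$ in the unit cube, and let $x_v$ be the Euclidean projection of $\alpha_v$ onto $\mathcal X_v(h)$. By the optimality conditions for projection, $x_v$ is a continuous piecewise affine function of $(h,\alpha_v)$, whose pieces have polynomial encoding length. Compose these maps down the tree and use (2.1). Each conditional risk is then $\Lambda$-Lipschitz in the labels for the maximum norm, where $\log\Lambda$ is polynomial in the size of the instance.

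Restrict the labels to a rational grid of mesh at most $\varepsilon/(8\Lambda)$, and replace the risks by approximations within $\varepsilon/8$. Solve this finite game by backward induction with lexicographic tie-breaking. If $\mathbb F$ is efficiently computable, a depth-first recursion finds the first label in polynomial space.

To obtain a policy for the original instance, assign grid labels to a history from the root downwards. At each node, the policy prescribes the projection of the label that the finite game selects after the preceding labels. If the history contains that decision, assign that label. Otherwise, assign a grid point nearest to the decision in the history.

A feasible decision is its own projection. Hence the actual decisions are generated by labels within one mesh width of the assigned ones. The risks obtained by following the policy, or by deviating once, are therefore within $\varepsilon/4$ of the corresponding values in the finite game. No deviation gains more than $\varepsilon/2$. □

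Corollary 4.2, Theorem 5.1 and Proposition 5.6 give the dichotomy.

**Corollary 5.7.** *Let $\mathbb F$ satisfy (A1)–(A4) and be efficiently computable. For every sufficiently small fixed $\varepsilon>0$, the problem $\mathrm{Plan}(\mathbb F,\varepsilon)$ is solvable in polynomial time if $\mathbb F$ is consistent, and is PSPACE-complete as a search problem otherwise.*

## 6 Applications

### 6.1 The usual ways of measuring risk

Let $\rho$ be a real-valued, convex, monotone, law-invariant and translation-equivariant function on $L^q$ of an atomless probability space, with $1\le q<\infty$ and $\rho(0)=0$. Examples are CVaR, its mixtures with the expectation, and the coherent mean-semideviations. Such a function is continuous on $L^q$ (Ruszczyński and Shapiro, 2006).

**Theorem 6.1.** *Suppose that $\rho$ is as above and is not the expectation. Then the nested measure in (2.2) is consistent. The total-cost measure, the stagewise measure and the ECRM satisfy (A4) and are inconsistent, so Theorems 4.3 and 5.1 apply to each of them.*

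Proof: The nested measure satisfies $\mathbb F_v=z_v+\rho(\mathbb F_c)$, where $c$ is the random child of $v$. By monotonicity it has no reversal.

We next check (A4). The vectors considered there satisfy $\|Z_t\|_q\le M^tp^{t/q}$. For the total-cost measure, continuity of $\rho$ suffices. For the other two, choose $r_0>0$ such that $\rho\le1$ on the ball of radius $r_0$ in $L^q$. If $0\le Y\le B$ with $B\ge1$, then
$$\rho(Y)\le B\|Y\|_q/r_0 .$$
This follows from convexity inside the ball and from monotonicity outside it. Apply the bound directly for the stagewise measure, and conditionally with Jensen's inequality for the ECRM. The term for stage $t$ is at most $M^{2t}p^{t/q}/r_0$, and the sum of these bounds tends to zero with $p$.

Suppose that the ECRM has no reversal. Let $X$ have finite support and rational probabilities, and let it be revealed at stage 2. Paying $X$ at stage 2 or at stage 3 gives the same conditional risk at every node of stage 2. Changing from one to the other, one node at a time, shows that the two risks at the root agree. Thus $\rho(X)=\mathbb E[X]$, and by continuity $\rho$ is the expectation.

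Suppose finally that the total-cost or the stagewise measure has no reversal. Let $X$ and $Y$ be independent variables of the same kind, revealed at stages 2 and 3. The final costs $X+Y$ and $X+\rho(Y)$ have the same conditional risks at stage 2. Hence $\rho(X+Y)=\rho(X)+\rho(Y)$, and by continuity this holds for all bounded independent $X$ and $Y$.

We now use Theorem 1 of Mu et al. (2024). It states that a monotone law-invariant functional on bounded variables that preserves constants and is additive over independent sums has the form
$$\rho(X)=\int_{[-\infty,\infty]}K_\lambda(X)\,\nu(d\lambda),\qquad K_\lambda(X)=\lambda^{-1}\log\mathbb E\big[e^{\lambda X}\big].$$
Here $\nu$ is a probability measure, and $K_\lambda$ is defined by limits at $0$ and $\pm\infty$.

Suppose that $\nu([\lambda,\infty])>0$ for some finite $\lambda>0$. Let $X_c$ equal $c$ with probability $e^{-\lambda c/2}$, and zero otherwise. Then $\rho(X_c)\ge\nu([\lambda,\infty])\,c/2$, while $\|X_c\|_q\to0$ as $c\to\infty$. This contradicts continuity. So $\nu$ is concentrated on $[-\infty,0]$, and $\rho\le\mathbb E$. Conversely, averaging independent copies of $X$ and using convexity and continuity gives $\rho(X)\ge\mathbb E[X]$. Hence $\rho$ is the expectation. □

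In particular, an arbitrarily small positive weight on $\mathrm{CVaR}_\alpha$ of the total cost, with $0<\alpha<1$, takes the problem from polynomial time to PSPACE-completeness. The tolerance $\varepsilon_0$ depends on that weight.

### 6.2 Sensitivity to remote scenarios

Scenario generation and reduction rely on the idea that very unlikely branches have little effect. The construction above shows, without any hypothesis from complexity theory, that this idea can fail for credible planning.

**Corollary 6.2.** *Let $\mathbb F$ satisfy (A1)–(A4) and be inconsistent. There are constants $\chi,\varepsilon_1>0$ with the following property. For every $k$ there are two linear instances, with data in a fixed finite set, that differ only in one constraint at one node of probability at most $2^{-k}$. For any $\varepsilon_1$-credible policies of the two instances, the first-stage decisions differ by at least $1/4$ and the risks at the root differ by at least $\chi$.*

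Proof: Use the instance of Section 5.4 with an odd $K>k$, with $H=1$, and without the variables $y_i$. In the first instance omit the test. In the second, replace it by $u_K=0$. Property (5.7) holds with $\varphi$ identically true and identically false, respectively. The node concerned has probability at most $N_2^{-(K-1)}\le2^{-k}$.

By (5.11), $\pi_1>1/2$ in the first instance and $\pi_1\le1/4$ in the second. By (5.8), (5.10) and (5.11), the risks differ by at least $\delta\gamma/2-O(\varepsilon_1)$. Take $\chi=\delta\gamma/4$ and $\varepsilon_1\le\varepsilon_0$ sufficiently small. □

For a consistent measure, in contrast, the risk of a credible policy is the optimal value of $(\mathcal P)$. By recourse, a solution of either instance can be repaired on the subtree of the modified node. The optimal value therefore changes by no more than the direct effect on $\mathbb F$ of the costs in that subtree. For the expectation this is $O(2^{-k})$.

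## 7 Conclusions

Inherited optimality was introduced as a modeling requirement. We have shown that it also marks an exact computational boundary. Among efficiently computable measures that satisfy (A1)–(A4) and are applied in the same way at all nodes, the consistent ones lead to convex programming, and all others lead to PSPACE-complete problems at a small fixed tolerance. An inconsistent measure may have a convenient linear programming formulation, as the ECRM with CVaR does. Unless P = PSPACE, that convenience cannot extend to planning that anticipates later decisions correctly.

These are worst-case results for deterministic policies. The tolerance $\varepsilon_0$ may be very small, and credibility is required at unlikely nodes as well as likely ones. Structured models, such as particular inventory or pension fund problems, may well be easier. We also leave open whether (A4) can be removed. A first case to consider is a mixture of the mean and the worst case of the total cost.
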